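# Source-Channel Separation under Interface Constraints for Degraded Composite Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected distortion of an i.i.d. successively refinable source sent over a degraded composite channel with finitely many states, when only $K$ bits per source symbol may cross the source-channel interface. Separation is trivially optimal for $K\le bC$, where $b$ is the bandwidth ratio and $C$ the Shannon capacity. We ask what happens above this rate. We assume that $C>0$, that the expected capacity exceeds $C$, and that the distortion-rate function is strictly convex and differentiable near $bC$.

The answer depends on which interface is constrained. At the receiver, layered separation is exactly optimal among all codes up to a rate strictly larger than $bC$, provided the channel is Gaussian or its states are related by strictly positive degrading matrices. In the binary example of Liang, Goldsmith and Effros, $bC\approx0.0145$ and we determine the optimal tradeoff for all $K\le0.078$. At the transmitter, separation is strictly suboptimal for every $K>bC$, provided the alphabets are finite and the transition matrix of the weakest state has distinct rows. The receiver result fails without positivity: for a binary symmetric source over a two-state erasure channel, separation is strictly suboptimal for every $K>bC$.

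## I. Introduction

A transmitter without channel state information must use one code for every state in which the channel may be found. When the state is drawn once and is known to the receiver, a natural measure of performance is the distortion averaged over the states. The modular design sends the layers of a multi-resolution source code through a superposition channel code, so that better states decode more layers. This design has been optimized for Gaussian fading channels [3], [4]. It is not optimal in general, as uncoded transmission of a Gaussian source already shows.

Liang, Goldsmith and Effros [1] proposed a second coordinate in which to compare such schemes. They divide each terminal into a unit that handles the source and a unit that handles the channel, and call the number of bits per source symbol passed between the units the *interface complexity*. For a binary symmetric source (BSS) over a composite binary symmetric channel (BSC), they evaluate layered separation and two joint schemes, and observe a tradeoff between complexity and expected distortion. Their curves describe particular schemes. To our knowledge the best possible tradeoff has not been determined, and it has not been asked whether a limit on the interface makes separation optimal again.

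If the interface rate is at most $bC$, every state can decode all that the interface can carry, and the question is trivial. Above $bC$ the states compete for the channel. A layered code typically serves the weakest state below its capacity, and that state observes a noisy version of layers it cannot decode. Joint schemes gain by using this observation.

We show that such a gain is expensive at the receiver interface. For every channel input distribution, each interface bit beyond the rate of a suitable superposition code carries at most a fixed fraction of a bit about the source. Just above $bC$, a bit spent on a further decodable layer is worth almost a full bit. This gives a separation theorem on an interval of rates, with an explicit test for membership in the interval. At the transmitter interface the same gain is free, because the source and channel codebooks can be correlated without enlarging the index that joins them. Table I summarizes the conclusions.

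**Table I.** Optimality of separation for regular systems (Definition 2)

| Constrained interface | Further assumptions | Separation is optimal |
|---|---|---|
| Receiver | positive degrading matrices, or Gaussian channel | for all $K\le K_0$, where $K_0>bC$ |
| Transmitter | finite alphabets, distinct rows in the weakest state | if and only if $K\le bC$ |
| Receiver | BSS over a two-state erasure channel | if and only if $K\le bC$ |

Earlier converses for broadcasting a source [5]–[7] place no limit on the interface, and the general comparisons with separation in [8], [9] are approximate for this problem. Steiner and Shamai [10] compute achievable layered rates for a fading channel followed by a finite-rate link. Our receiver also resembles a relay with a finite-rate output. The relay converses in [11] involve the square root of the conditional entropy of that output, whereas our argument needs a linear bound. The closest earlier result is Courtade's strong entropy power inequality [12]. We use it directly for Gaussian channels, and our argument for discrete channels adapts the tensorization step of its proof. Channel codewords correlated with source codewords are a standard device in hybrid coding [13].

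Section II defines the models and the two tradeoffs. Section III bounds the information that a receiver interface can carry. Section IV proves the separation theorem and applies it to binary and Gaussian examples. Section V gives the two negative results, and Section VI concludes.

## II. Models and Performance Metrics

Logarithms are to base 2.

### A. Background: Sources, Channels and Layered Rates

The source is i.i.d. Either its source and reproduction alphabets are finite and $0\le d\le d_{\max}$, or it is complex Gaussian with squared error. Its distortion-rate function $D(R)$ is continuous and convex. It decreases strictly up to a rate $R_{\max}\le\infty$ and is constant afterwards.

We assume throughout that the source is *successively refinable* [14]. That is, for all $R_{\max}\ge R_1\ge\dots\ge R_L\ge0$ there is a Markov chain $V-\hat V_1-\dots-\hat V_L$ with $I(V;\hat V_s)=R_s$ and $\mathbb E\,d(V,\hat V_s)=D(R_s)$. The BSS with Hamming distortion and the Gaussian source have this property.

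The channel has states $s=1,\dots,L$, ordered from best to worst, with probabilities $p_s>0$. The state is fixed during transmission and is known only at the receiving terminal. We consider two memoryless models.

*Discrete channels.* The alphabets are finite and the transition matrices satisfy $W_s=W_{s-1}T_s$ for stochastic *degrading matrices* $T_2,\dots,T_L$. A *layered rate vector* is a vector $G$ with

$$
G_s=\sum_{j=s}^L I(U_j;Y_j\mid U_{j+1}) \tag{1}
$$

for a Markov chain $U_L-\dots-U_2-X-(Y_1,\dots,Y_L)$. Here $U_1=X$ and $U_{L+1}$ is constant.

*Gaussian channels.* Here $Y_s=X+Z_s$ with $Z_s\sim\mathcal{CN}(0,N_s)$, where $0=N_0<N_1<\dots<N_L$, and the average input power is at most $P$. A layered rate vector is a vector with

$$
G_1\ge\dots\ge G_L\ge0,\qquad \sum_{s=1}^L(N_s-N_{s-1})2^{G_s}\le P+N_L. \tag{2}
$$

In both models $G_s$ is the *total* rate that state $s$ decodes from a superposition code [4], [15, Ch. 5]. The Shannon capacity is $C=\max G_L$, and the expected capacity [2] is $C^e=\max\sum_sp_sG_s$. With $b$ channel uses per source symbol, define

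$$
\mathcal R=\{R:\ 0\le R_s\le bG_s\text{ for all }s,\text{ for some layered rate vector }G\}.
$$

This set is compact and convex, and it contains $bC\mathbf 1=(bC,\dots,bC)$.

### B. Expected Distortion under an Interface Constraint

**Definition 1.** A code maps $V^n$ to an index in a finite set $\mathcal M_0$, and maps that index to $X^m$, where $m\le bn$. In state $s$ it maps $Y_s^m$ to an index $J_s$ in a finite set $\mathcal M_s$, and maps $(s,J_s)$ to $\hat V^n$. Its transmitter and receiver interface complexities are

$$
K^{\rm t}=\frac1n\log|\mathcal M_0|,\qquad K^{\rm r}=\frac1n\sum_sp_s\log|\mathcal M_s|.
$$

We write $D^{\rm t}(K)$ for the infimum of the limiting expected distortion over code sequences with $\limsup K^{\rm t}\le K$. We define $D^{\rm r}(K)$ in the same way from $K^{\rm r}$. In each case the other interface is unconstrained.

The maps are arbitrary, so the definition includes the systematic and residue splitting schemes of [1], with the complexities computed there.

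In a layered separation scheme, state $s$ decodes and delivers the first $nR_s$ bits of a multi-resolution description, for some $R\in\mathcal R$. With $F(R)=\sum_sp_sD(R_s)$, these schemes achieve

$$
\begin{aligned}
D^{\rm r}_{\rm sep}(K)&=\min\Big\{F(R):R\in\mathcal R,\ \sum_sp_sR_s\le K\Big\},\\
D^{\rm t}_{\rm sep}(K)&=\min\Big\{F(R):R\in\mathcal R,\ \max_sR_s\le K\Big\}.
\end{aligned} \tag{3}
$$

For $K\le bC$ all four functions equal $D(K)$. The vector $K\mathbf 1$ achieves this value, and the rate-distortion converse with Jensen's inequality shows that no code does better.

**Definition 2.** The system is *regular* if $C^e>C>0$ and $D$ is strictly convex and differentiable on a neighborhood of $bC$.

In a regular system layering is useful at every rate above $bC$. To see this, let $R^e\in\mathcal R$ satisfy $\sum_sp_sR^e_s=bC^e$. The derivative of $F$ at $bC\mathbf 1$ in the direction $R^e-bC\mathbf 1$ is $D'(bC)\,b(C^e-C)<0$. Hence

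$$
D^{\rm r}_{\rm sep}(K)<D(bC)\quad\text{and}\quad D^{\rm t}_{\rm sep}(K)<D(bC)\qquad\text{for all }K>bC. \tag{4}
$$

## III. Information Carried by the Receiver Interface

### A. Contraction Coefficients

Set $\kappa_1=0$. For a discrete channel and $s\ge2$, let $\kappa_s\in[0,1]$ be the least constant such that

$$
I(A;J)\le\kappa_sI(B;J) \tag{5}
$$

for every Markov chain $A-B-J$ with $P_{B|A}=T_s$. This is the post-processing form of the strong data processing constant; see [16].

The Appendix shows that $\kappa_s<1$ if all entries of $T_s$ are positive. It also shows that $\kappa_s\le(1-2\theta)^2$ if $T_s$ is a BSC with crossover probability $\theta$. Any upper bound on $\kappa_s$ that is at most 1 may be used in its place below.

For a Gaussian channel and $s\ge2$, set

$$
\kappa_s=\frac{P+N_{s-1}}{P+N_s}<1.
$$

### B. A Bound for Arbitrary Inputs

Inequality (5) does not extend to blocks with the same constant, since a receiver that decodes a codeword wastes none of its output rate. The next lemma shows that a superposition code accounts for all of the discrepancy.

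**Lemma 1.** *For every distribution of $X^m$, subject to the power constraint in the Gaussian case, there is a layered rate vector $G$ with the following property. For every state $s$ and every finite-valued function $J$ of $Y_s^m$,*

$$
I(X^m;J)\le mG_s+\kappa_s\big[I(Y_s^m;J)-mG_s\big]^+ . \tag{6}
$$

The usual converse for a degraded broadcast channel puts the messages into the auxiliary variables. We cannot do so with $J$, which depends on the channel noise and would destroy the Markov chain in (1). We build the auxiliary variables from the outputs of adjacent states instead.

**Proof.** Only the marginal channels matter, so we realize the outputs as a cascade $X^m\to Y_1^m\to\dots\to Y_L^m$ of memoryless channels.

*Discrete channels:* Write $Y_s^{<i}$ and $Y_s^{>i}$ for the outputs before and after time $i$. For $s\ge2$ define

$$
U_{s,i}=(Y_s^{<i},Y_{s-1}^{>i}).
$$

Let $Q$ be an independent uniform time index, and put $U_s=(Q,U_{s,Q})$, $X=X_Q$ and $Y_s=Y_{s,Q}$. The variable $U_{s+1,i}$ arises from $U_{s,i}$ by passing its two parts through $T_{s+1}$ and $T_s$. None of these variables involves the noise at time $i$. Thus $U_L-\dots-U_2-X-(Y_1,\dots,Y_L)$ is a Markov chain, and we let $G$ be its vector (1).

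Define $I_s=\frac1mI(X^m;Y_s^m)$ and $g_s=I_s-I(X;Y_s|U_s)$. We first show that $g_s\le G_s$. For $s\ge2$ we have

$$
(U_{s,i},Y_{s,i})=(U_{s,i+1},Y_{s-1,i+1}),\qquad 1\le i<m, \tag{7}
$$

up to the order of the entries. The following sum therefore telescopes, as in the Csiszár sum identity:

$$
H(Y_s^m)-H(Y_{s-1}^m)=\sum_i\big[H(Y_{s,i}|U_{s,i})-H(Y_{s-1,i}|U_{s,i})\big].
$$

Subtracting the conditional entropies given the input yields

$$
I_s-I_{s-1}=I(X;Y_s|U_s)-I(X;Y_{s-1}|U_s).
$$

It follows that

$$
g_{s-1}-g_s=I(X;Y_{s-1}|U_s)-I(X;Y_{s-1}|U_{s-1})=I(U_{s-1};Y_{s-1}|U_s).
$$

Also $I_L\le I(X;Y_L)$, so $g_L\le I(U_L;Y_L)$. Summing gives $g_s\le G_s$ for all $s$. Since $g_1=I_1$, this proves (6) for $s=1$.

Now fix $s\ge2$ and let $\Sigma=\sum_iI(Y_{s,i};J|U_{s,i})$. Expanding $H(Y_s^m)$ by the chain rule gives

$$
mg_s=\sum_i\big[H(Y_{s,i}|Y_s^{<i})-H(Y_{s,i}|U_{s,i})\big]=\sum_iI(Y_{s,i};Y_{s-1}^{>i}|Y_s^{<i}).
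$$

Therefore

$$
I(Y_s^m;J)\le\sum_iI(Y_{s,i};J,Y_{s-1}^{>i}|Y_s^{<i})=mg_s+\Sigma\le mG_s+\Sigma. \tag{8}
$$

Conditional on $U_{s,i}$, the channel from $Y_{s-1,i}$ to $Y_{s,i}$ is still $T_s$. Moreover, $J$ is a function of $U_{s,i}$, $Y_{s,i}$ and the independent noise of $T_s$ at times after $i$. So $Y_{s-1,i}-Y_{s,i}-J$ is a Markov chain given $U_{s,i}$, and (5) applies to it. Telescoping once more by (7),

$$
\begin{aligned}
I(Y_s^m;J)-I(Y_{s-1}^m;J)&=\sum_i\big[I(Y_{s,i};J|U_{s,i})-I(Y_{s-1,i};J|U_{s,i})\big]\\
&\ge(1-\kappa_s)\Sigma .
\end{aligned} \tag{9}
$$

Data processing, (9) and (8) now give

$$
I(X^m;J)\le I(Y_{s-1}^m;J)\le I(Y_s^m;J)-(1-\kappa_s)\big[I(Y_s^m;J)-mG_s\big],
$$

which implies (6).

*Gaussian channels:* Let $E_s=2^{h(Y_s^m)/m}/(\pi e)$ be the entropy power of $Y_s^m$. Set $E_0=0$ and define $G$ by

$$
2^{G_s}=\frac{E_s-E_{s-1}}{N_s-N_{s-1}}.
$$

Entropy power is concave in the variance of added white Gaussian noise [17], and assigning the value 0 at variance 0 preserves concavity. Hence $G_s$ is nonincreasing in $s$. The entropy power inequality gives $G_s\ge0$, and the sum in (2) equals $E_L\le P+N_L$. So $G$ is a layered rate vector. Since $mG_1=I(X^m;Y_1^m)$, (6) holds for $s=1$.

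For $s\ge2$ we apply Courtade's inequality [12, Theorem 2] to the chain $Y_{s-1}^m-Y_s^m-J$, whose first link adds independent Gaussian noise. It states that

$$
E_s\,2^{-I(Y_{s-1}^m;J)/m}\ge E_{s-1}\,2^{-I(Y_s^m;J)/m}+(N_s-N_{s-1}).
$$

Divide by $E_s$ and put $\tau=E_{s-1}/E_s$. The right side becomes $\tau2^{-I(Y_s^m;J)/m}+(1-\tau)2^{-G_s}$. Convexity of the exponential gives

$$
I(Y_{s-1}^m;J)\le mG_s+\tau\big[I(Y_s^m;J)-mG_s\big].
$$

Finally, $E_s-E_{s-1}\ge N_s-N_{s-1}$ and $E_s\le P+N_s$ imply $\tau\le\kappa_s$. Data processing completes the proof. ∎

### C. A Lower Bound on Expected Distortion

**Theorem 1.** *For both channel models and every $K\ge0$,*

$$
D^{\rm r}(K)\ge\min\Big\{\sum_sp_sD(R_s+\kappa_s\Delta_s):\ R\in\mathcal R,\ \Delta\ge0,\ \sum_sp_s(R_s+\Delta_s)\le K\Big\}. \tag{10}
$$

The choice $\Delta=0$ recovers the separation problem (3). The variable $\Delta_s$ is the interface rate that state $s$ spends beyond what it could decode, and it is discounted by $\kappa_s$.

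**Proof.** Given a code, let $G$ be the vector that Lemma 1 assigns to its channel input. Put

$$
k_s=\tfrac1n\log|\mathcal M_s|,\qquad R_s=\min\{k_s,bG_s\},\qquad\Delta_s=k_s-R_s.
$$

Then $R\in\mathcal R$ and $\sum_sp_s(R_s+\Delta_s)=K^{\rm r}$. We claim that

$$
\tfrac1nI(V^n;J_s)\le R_s+\kappa_s\Delta_s.
$$

If $\Delta_s=0$, this follows from $H(J_s)\le nk_s$. Otherwise it follows from (6), because $I(Y_s^m;J_s)\le nk_s$, $m\le bn$, and $x+\kappa_s[y-x]^+$ is nondecreasing in both $x$ and $y$.

By the rate-distortion converse, the distortion in state $s$ is at least $D(R_s+\kappa_s\Delta_s)$. Along a code sequence with $\limsup K^{\rm r}\le K$, the pairs $(R,\Delta)$ are bounded. Passing to a convergent subsequence gives (10). ∎

## IV. Separation Optimality under a Receiver Interface Constraint

### A. The Separation Theorem

**Theorem 2.** *Suppose the system is regular and $\kappa_s<1$ for all $s$. The latter holds if the channel is Gaussian or all degrading matrices are strictly positive. Then there is $K_0>bC$ such that*

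$$
D^{\rm r}(K)=D^{\rm r}_{\rm sep}(K)\qquad\text{for all }0\le K\le K_0.
$$

The proof compares two uses of an additional interface bit. Spent on layering, it lowers the expected distortion by the slope $\lambda$ of the separation curve. Spent on undecoded output in state $s$, it lowers the expected distortion by at most $\kappa_s|D'(R_s)|$. We state this comparison first, since it also gives numerical values for $K_0$.

**Lemma 2.** *Let $R^*\in\mathcal R$, and suppose that $\sigma_s=-D'(R_s^*)$ exists for every $s$. Suppose that some $\lambda\ge0$ satisfies*

$$
\sum_sp_s(\sigma_s-\lambda)(R_s-R_s^*)\le0\quad\text{for all }R\in\mathcal R, \tag{11}
$$

$$
\kappa_s\sigma_s\le\lambda\quad\text{for all }s. \tag{12}
$$

*Then $D^{\rm r}(K)=D^{\rm r}_{\rm sep}(K)=F(R^*)$ at $K=\sum_sp_sR_s^*$.*

**Proof.** *Achievability:* The vector $R^*$ is feasible in (3), so $D^{\rm r}(K)\le D^{\rm r}_{\rm sep}(K)\le F(R^*)$.

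*Converse:* Let $(R,\Delta)$ be feasible in (10). Convexity of $D$, followed by (11) and (12), gives

$$
\begin{aligned}
\sum_sp_sD(R_s+\kappa_s\Delta_s)&\ge F(R^*)-\sum_sp_s\sigma_s(R_s-R_s^*+\kappa_s\Delta_s)\\
&\ge F(R^*)-\lambda\sum_sp_s(R_s+\Delta_s-R_s^*)\\
&\ge F(R^*).
\end{aligned}
$$

Theorem 1 then gives $D^{\rm r}(K)\ge F(R^*)$. ∎

**Proof of Theorem 2.** The case $K\le bC$ was settled in Section II. For $K>bC$, let $R^*$ attain $D^{\rm r}_{\rm sep}(K)$. The problem is convex and $R=0$ satisfies its rate constraint strictly. So there is a multiplier $\lambda\ge0$ such that $R^*$ minimizes $F(R)+\lambda\sum_sp_sR_s$ over $\mathcal R$, and $\sum_sp_sR^*_s=K$ if $\lambda>0$.

Let $K\downarrow bC$ and write $\sigma=-D'(bC)>0$. Any limit point $\bar R$ of $R^*$ satisfies $\sum_sp_s\bar R_s\le bC$ and $F(\bar R)\le D(bC)$. Hence

$$
\sum_sp_s\big[D(\bar R_s)-D(bC)+\sigma(\bar R_s-bC)\big]\le0.
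$$

By strict convexity near $bC$, each bracket is positive unless $\bar R_s=bC$. Therefore $R^*\to bC\mathbf 1$.

For $K$ close to $bC$, the slopes $\sigma_s$ thus exist and tend to $\sigma$, and (11) is the first-order condition for the minimum. Taking $R=R^e$ in (11) gives

$$
\lambda\Big(bC^e-\sum_sp_sR_s^*\Big)\ge\sum_sp_s\sigma_s(R_s^e-R_s^*).
$$

The factor multiplying $\lambda$ tends to $b(C^e-C)>0$, and the right side tends to $\sigma b(C^e-C)$. So $\liminf\lambda\ge\sigma$, whereas $\kappa_s\sigma_s\to\kappa_s\sigma<\sigma$. For all $K$ close enough to $bC$, we conclude that $\lambda>0$ and (12) holds. Lemma 2 applies. ∎

For two states, Lemma 2 reduces to one inequality. Suppose $R_1^*\ge R_2^*$, $\sigma_2>0$, and $R^*$ maximizes $\omega p_1R_1+p_2R_2$ over $\mathcal R$ for some $\omega\in[0,1)$. Take $\lambda=(\sigma_1-\omega\sigma_2)/(1-\omega)$. Then $\sigma_2-\lambda\ge0$ and $\sigma_1-\lambda=\omega(\sigma_2-\lambda)$, so (11) holds. Thus $R^*$ is optimal among all codes with its receiver complexity whenever

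$$
\frac{D'(R_1^*)}{D'(R_2^*)}\ \ge\ \omega+\kappa_2(1-\omega). \tag{13}
$$

### B. Example: A Binary Symmetric Source over a Composite BSC

Let the crossover probabilities be $\alpha_1<\alpha_2<1/2$, with $b[1-h(\alpha_1)]<1$. Here $h$ denotes binary entropy, and we write $\alpha*\beta=\alpha(1-\beta)+\beta(1-\alpha)$. The upper boundary of $\mathcal R$ is [15, Ch. 5]

$$
R_2=b[1-h(\alpha_2*\beta)],\qquad R_1=R_2+b[h(\alpha_1*\beta)-h(\alpha_1)],\qquad0\le\beta\le\tfrac12.
$$

The degrading matrix is a BSC, so we may take $\kappa_2=\big((1-2\alpha_2)/(1-2\alpha_1)\big)^2$. The tangent to the boundary gives

$$
\omega=\frac{p_2\psi_2}{p_1(\psi_1-\psi_2)},\qquad\psi_s=(1-2\alpha_s)\log\frac{1-\alpha_s*\beta}{\alpha_s*\beta}.
$$

With $D_s=D(R_s)$, the left side of (13) is $\log\frac{1-D_2}{D_2}\big/\log\frac{1-D_1}{D_1}$. It decreases in $\beta$, while $\omega$ is nondecreasing because $\mathcal R$ is convex. So if (13) holds at some $\beta_0$, it holds on $[0,\beta_0]$.

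The numerical example of [1] has $\alpha_1=0.25$, $\alpha_2=0.45$, $b=2$ and $p_2=0.7$, which gives $\kappa_2=0.04$. Table II lists points on its separation curve.

**Table II.** The separation curve for the example of [1]

| $\beta$ | $K$ | $D^{\rm r}_{\rm sep}(K)$ | Left side of (13) | Right side of (13) |
|---|---|---|---|---|
| 0 | 0.0145 | 0.4293 | 1 | 0.1249 |
| 0.1 | 0.0513 | 0.3934 | 0.2362 | 0.1281 |
| 0.2 | 0.0789 | 0.3845 | 0.1308 | 0.1305 |
| 0.258 | 0.0910 | 0.3835 | 0.0952 | 0.1315 |

Condition (13) holds at $\beta=0.2$, where $(D_1,D_2)\approx(0.21409,0.45759)$. The broadcast scheme of [1] therefore attains the optimal receiver tradeoff for every $K\le0.078$, which is more than five times $bC$.

The last row is, to the precision shown, the minimum of the separation curve. The range on which we have proved optimality accounts for more than 97% of the distortion reduction that layering can provide.

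### C. Example: A Gaussian Source over a Two-State Gaussian Channel

Let $D(R)=2^{-R}$. Parametrize the boundary of (2) by $x=2^{G_1-G_2}\in[1,1+P/N_1]$, so that

$$
2^{G_2}=\frac{P+N_2}{N_1x+N_2-N_1},\qquad\omega=\frac{p_2N_1x}{p_1(N_2-N_1)}.
$$

Condition (13) becomes

$$
(P+N_2)\,x^{-b}\ge P+N_1+\frac{p_2}{p_1}N_1x.
$$

If $p_1N_2>N_1$, this holds on a nondegenerate interval starting at $x=1$, for every $b>0$, and $\omega<1$ there. In particular it applies at $b=1$, where uncoded transmission would attain the Shannon limit in both states if the interfaces were unlimited.

## V. Two Settings in Which Separation Fails

### A. Transmitter Interface Constraint

**Theorem 3.** *Suppose the system is regular, all alphabets are finite, and the rows of $W_L$ are distinct. Then $D^{\rm t}(K)<D^{\rm t}_{\rm sep}(K)$ for every $K>bC$.*

We keep the rates of the best separation scheme and the distribution of each of its two random codebooks. We change only their joint distribution, so that a state which cannot decode the last layer still learns some of its source letters.

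**Proof.** *Reduction:* Let $R$ attain $D^{\rm t}_{\rm sep}(K)$, with layered rate vector $G$. We may take $R_s=\min\{bG_s,K,R_{\max}\}$. Then, with $R_{L+1}=0$,

$$
0\le R_s-R_{s+1}\le bI(U_s;Y_s|U_{s+1}). \tag{14}
$$

The vector $R$ is not constant, by (4) and $R_L\le bC$. Let $s$ be the first index with $R_s>R_{s+1}$. Better states can degrade their outputs and act as state $s$, and replacing $U_s$ by $X$ preserves (14). After merging these states we may assume $R_1>R_2$. Hence $D(R_1)<D(R_2)$ and $I(X;Y_1|U_2)>0$.

*A local coupling:* Let $V-\hat V_1-\dots-\hat V_L$ be the refinement chain for $R$. Since $D(R_1)<D(R_2)$, there are letters $a,a'$ with $\Pr\{\hat V_2=a,\hat V_1=a'\}>0$ and

$$
\gamma=\mathbb E\big[d(V,a)-d(V,a')\mid\hat V_1=a'\big]>0.
$$

There is also a letter $u$ of positive probability such that $X$ is not constant given $U_2=u$. The rows of $W_2$ are distinct because those of $W_L$ are. So some output $y$ has $\pi=\Pr\{Y_2=y|U_2=u\}>0$ and $P_{X|U_2=u,Y_2=y}\ne P_{X|U_2=u}$.

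Let $X^k$ be i.i.d. according to $P_{X|U_2=u}$, and let $\mathcal B$ be the event that all $k$ outputs in state 2 equal $y$. Let $\mathcal A$ be the event that the type of $X^k$ lies in a small fixed neighborhood of $P_{X|U_2=u,Y_2=y}$. By the law of large numbers, $\Pr(\mathcal A)\to0$ and $\Pr(\mathcal A|\mathcal B)\to1$. Fix $k$ such that $\Pr(\mathcal A)\le P_{\hat V_1|\hat V_2}(a'|a)$ and

$$
\eta=\pi^k\big[\gamma\Pr(\mathcal A|\mathcal B)-d_{\max}\Pr(\mathcal A^c|\mathcal B)\big]>0.
$$

We can then couple $X^k$ with a letter of law $P_{\hat V_1|\hat V_2=a}$ so that the letter equals $a'$ whenever $\mathcal A$ occurs.

*Codebook generation:* Fix $0<\epsilon<1/4$. We describe only $n'=\lfloor(1-2\epsilon)n\rfloor$ source symbols, at a cost of at most $2\epsilon d_{\max}+o(1)$ in distortion. Build a tree with levels $L,\dots,1$ from the root, in which the branch into level $s$ is specified by $\lceil(1+\epsilon)n'(R_s-R_{s+1})\rceil$ bits. For large $n$ it has at most $2^{nK}$ leaves.

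Each node at level $s$ holds a source word $\hat v_s^{n'}$ and a channel word $u_s^m$. They are drawn from the words of its parent through $P_{\hat V_s|\hat V_{s+1}}$ and $P_{U_s|U_{s+1}}$, with $\hat V_{L+1}$ constant. At levels $s\ge2$ the two words are drawn independently.

At each node of level 2, match $\lfloor cn\rfloor$ positions where $\hat v_2=a$ with disjoint groups of $k$ positions where $u_2=u$. For a small $c>0$ that does not depend on $\epsilon$, a given node has enough positions with probability tending to one. Otherwise match nothing. For each leaf below the node, independently, draw every matched letter and group from the coupling above, and draw all other letters independently. Taken separately, the source tree and the channel tree are ordinary random superposition codebooks.

*Encoding:* Consider an ideal experiment in which a leaf is chosen uniformly, its channel word is sent, and $V^{n'}$ is generated from its source word through $P_{V|\hat V_1}$.

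We use the conditional soft covering lemma [18]. For an i.i.d. parent word and children drawn at a rate above $I(V;\hat V_s|\hat V_{s+1})$, it states that the average of the children's output laws approaches the parent's output law in expected total variation. If this mutual information is zero, one child suffices. Here it equals $R_s-R_{s+1}$. Applying the lemma at each level, the law of $V^{n'}$ given the codebooks approaches the source law in expected total variation.

The actual encoder draws a leaf from its posterior given $V^{n'}$ in the ideal experiment, as in [19]. The two experiments then differ by $o(1)$ in total variation, and it suffices to analyze the ideal one.

*Decoding:* In the ideal experiment the leaf is uniform and independent of the codebooks. By (14) and $(1+\epsilon)(1-2\epsilon)<1$, state $s$ decodes its ancestor at level $s$ with vanishing error probability. The source word of that ancestor has distortion $D(R_s)$.

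State 2 makes one modification. At each matched position whose $k$ channel outputs all equal $y$, it replaces $a$ by $a'$. The source letter depends on these outputs only through $\hat V_1$, so each matched position gains at least $\eta$ in expectation. The expected distortion is therefore at most

$$
F(R)+2\epsilon d_{\max}-p_2c\eta+o(1).
$$

Choose $\epsilon$ small. Fixing the codebooks and the encoder's randomness gives a deterministic code that does at least as well. ∎

Theorem 3 also limits how far Theorem 2 can extend. Let $K_1$ be the least rate at which $D^{\rm r}_{\rm sep}$ reaches its minimum $\min_{\mathcal R}F$. Under its hypotheses, Theorem 3 with large $K$ gives a code of finite receiver complexity that beats this minimum. Time sharing with that code shows $D^{\rm r}(K)<D^{\rm r}_{\rm sep}(K)$ for every $K>K_1$. In the example of Table II, separation is thus optimal for $K\le0.078$ and strictly suboptimal for $K\ge0.092$.

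### B. Receiver Interface Constraint on an Erasure Channel

**Theorem 4.** *Consider a BSS with Hamming distortion over a two-state binary erasure channel that delivers each bit with probability $c_s$ in state $s$. Suppose $0<c_2<p_1c_1$ and $bc_2<1$. Then the system is regular, $C=c_2$, and $D^{\rm r}(K)<D^{\rm r}_{\rm sep}(K)$ for every $K>bC$.*

On an erasure channel the position of a single flipped bit can convey a long index. The weak state either sees the whole index or knows that it has missed it. It can therefore deliver part of the refinement layer with almost no wasted interface rate.

**Proof.** *The separation optimum:* Regularity follows from $C^e\ge p_1c_1>c_2$ and $0<bc_2<1$. Let $R$ attain $D^{\rm r}_{\rm sep}(K)$, with $R_1\le1$. By (4), $R_1>bC\ge R_2$. Also $R_2>0$, since $D'(0^+)=-\infty$ and a small move toward $bC\mathbf 1$ is feasible.

Put $\delta=R_1-R_2$. Since $I(U_2;Y_2)=c_2I(U_2;X)$ and $I(X;Y_1|U_2)=c_1H(X|U_2)$,

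$$
\frac{R_2}{c_2}+\frac{\delta}{c_1}\le b. \tag{15}
$$

Let $\bar\sigma=[D(R_2)-D(R_1)]/\delta$. By strict convexity there is $\sigma'<\bar\sigma$ such that $D(R_1-\xi)\le D(R_1)+\sigma'\xi$ for all small $\xi>0$.

We choose a small $\epsilon>0$, then a block length $\ell$, then a small $\nu>0$, and finally let $n\to\infty$. Implied constants do not depend on these four parameters, and terms that vanish with $n$ are absorbed in $\nu O(\epsilon)$.

*Source code:* Take a two-stage code of length $\ell\ge1/\epsilon$ with distortions at most $D(R_s)+\epsilon$. Its base index has at most $\ell(R_2+\epsilon)$ bits, and its refinement index lies in $\{1,\dots,M\}$ with $1\le\log M\le\ell(\delta+\epsilon)$. Apply it to $n_0=\nu n/\ell$ source blocks.

Describe the other $(1-\nu)n$ symbols by a long two-stage code with total rates $R_2$ and $R_1-\nu q/(1-\nu)$, where

$$
q=\frac{p_2c_2\delta}{p_1}+\sqrt\epsilon.
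$$

*First channel segment:* Map all base indices, which take $n[R_2+\nu O(\epsilon)]$ bits, to an independent uniformly random binary codeword of length $m_2\ge nR_2/c_2$. Reserve $n_0$ disjoint windows of $M$ positions in it. This is possible for small $\nu$ because $R_2>0$. In each window, flip the bit whose position is the refinement index of the corresponding short block.

In state 2, with probability tending to one, at least $c_2m_2-o(n)$ positions are unerased and at most $(c_2+\epsilon)n_0$ flips are visible. There are at most $2^{n_0}M^{(c_2+\epsilon)n_0}$ such patterns of visible flips. The decoder seeks the unique codeword that agrees with the unerased outputs up to one of these patterns. By the union bound it succeeds with probability tending to one, for a length

$$
m_2=n\Big[\frac{R_2}{c_2}+\nu\delta+\nu O(\epsilon)\Big].
$$

State 1 can imitate state 2, so it also decodes. After subtracting the codeword, state $s$ sees each short refinement index with probability $c_s$, independently of the source and of the other windows.

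*Second channel segment:* Use a reliable code for state 1 to send the refinement bits of the long code. Append a random hash of the short refinement indices, of length $(1-c_1+2\epsilon)n_0\log M$ bits. With probability tending to one, state 1 has missed at most $(1-c_1+\epsilon)n_0$ indices, and the hash determines them. This segment needs

$$
m_1=\frac n{c_1}\big[(1-\nu)\delta-\nu q+\nu(1-c_1)\delta+\nu O(\epsilon)\big]
$$

channel uses. By (15), $(m_1+m_2)/n\le b-\nu q/c_1+\nu O(\epsilon)$, which is at most $b$ for small $\epsilon$.

*Interface and distortion:* State 1 delivers all source indices, at rate at most $R_1-\nu q+\nu O(\epsilon)$. State 2 delivers the base indices, one flag per window, and up to $(c_2+\epsilon)n_0$ observed refinement indices. Its rate is at most $R_2+\nu c_2\delta+\nu O(\epsilon)$. Hence, for small $\epsilon$,

$$
K^{\rm r}\le K-\nu p_1\sqrt\epsilon+\nu O(\epsilon)\le K.
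$$

The distortions in the two states are at most $D(R_1)+\nu q\sigma'+\nu O(\epsilon)$ and $D(R_2)-\nu c_2\delta\bar\sigma+\nu O(\epsilon)$. Their average is at most

$$
F(R)-\nu\big[p_2c_2\delta(\bar\sigma-\sigma')-O(\sqrt\epsilon)\big],
$$

which is less than $F(R)$ for small $\epsilon$. Fixing the random codebook and hash completes the proof. ∎

## VI. Conclusions

Used as a constraint, the interface complexity of [1] leads to a separation theorem for expected distortion. For regular systems with Gaussian noise or positive degrading matrices, layered separation attains the optimal receiver tradeoff on an interval that extends beyond $bC$. In the binary example of [1], this interval covers most of the useful part of the separation curve. No such interval exists for the transmitter interface under the hypotheses of Theorem 3, or for the receiver interface in the erasure setting of Theorem 4.

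We have not located the exact rate at which separation ceases to be optimal. In the binary example it lies between $0.078$ and $0.092$. Our proof also uses a finite, degraded set of states. It gives no interval for a continuum of states such as Rayleigh fading, where the coefficient between adjacent states tends to one.

## Appendix: A Bound on the Contraction Coefficient

Let $T$ be a strictly positive stochastic matrix, and define

$$
\Theta=\max_{x,x',y,y'}\frac{T(y|x)T(y'|x')}{T(y'|x)T(y|x')},\qquad\zeta=\frac{\sqrt\Theta-1}{\sqrt\Theta+1}<1.
$$

The number $\zeta$ is Birkhoff's contraction coefficient [21]. We show that (5) holds with constant $\zeta^2$. For a BSC with crossover probability $\theta<1/2$, $\zeta=1-2\theta$.

Fix $P_A$. The ratio $I(A;J)/I(B;J)$ is at most the relative entropy contraction coefficient of the backward channel $P_{A|B}$. By a theorem of Ahlswede and Gács (see [20]), this coefficient is the supremum of the squared maximal correlation over all input laws of that channel.

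Each resulting joint law has the form $f(x)g(y)T(y|x)$. Its squared maximal correlation is the second eigenvalue of the product of its two conditional matrices. It is therefore at most the product of their Dobrushin coefficients, that is, of the largest total variation distances between two rows. It remains to bound each such distance by $\zeta$.

On their common support, two rows of either matrix have a likelihood ratio in an interval $[l,\Theta l]$ that contains 1. If $\Theta=1$ the rows coincide. Otherwise, bounding $(z-1)^+$ by its chord over this interval shows that their distance is at most

$$
\frac{(\Theta l-1)(1-l)}{(\Theta-1)l}=\frac{\Theta+1-\Theta l-1/l}{\Theta-1}\le\frac{(\sqrt\Theta-1)^2}{\Theta-1}=\zeta.\qquad∎
$$
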